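# A short proof of the $m^{3.5}$ bound for approximating the maximal inscribed ellipsoid of a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a polytope be given by $m$ inequalities, contain the unit ball, and lie in the concentric ball of a known radius $R$. We give a short proof that an inscribed ellipsoid with at least $\gamma$ times the maximum volume can be found in $O(m^{3.5}\ln[mR/(1-\gamma)])$ arithmetical operations. This implies the bound of Khachiyan and Todd and its later improvement. The algorithm is the ordinary barrier method, applied to the Cholesky factor of the ellipsoid.

*Key words:* Maximal inscribed ellipsoid, Cholesky factor, barrier method, computational complexity.

## 1. Introduction

Consider a polytope

$$Q=\{x\in\mathbb R^n \mid c_i^{\mathrm T}x\le 1,\ i=1,\dots,m\},\qquad B_1\subseteq Q\subseteq B_R, \tag{1.1}$$

where $B_r$ is the Euclidean ball of radius $r$ about the origin and $R$ is known. These inclusions imply $\|c_i\|\le1$ and $m\ge n+1$. Let $E^*$ be the largest ellipsoid in $Q$ by volume. An ellipsoid $E\subseteq Q$ is *$\gamma$-maximal* if $\operatorname{vol}E\ge\gamma\operatorname{vol}E^*$.

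**Problem I.** From the data (1.1) and a number $\gamma\in(0,1)$, compute a $\gamma$-maximal ellipsoid.

The problem arises in rounding convex bodies and in the method of inscribed ellipsoids [8]. We measure its complexity by counting exact arithmetical operations and comparisons on real numbers. A logarithmic factor in a complexity bound is read as $1$ whenever it is smaller than $1$ or undefined.

Problem I is a convex program in about $n^2/2$ unknowns. A barrier method solves it in $O(\sqrt m)$ Newton steps, up to a logarithm, so the difficulty lies in the cost of a step. Nesterov and Nemirovskii (see [6]) spent $O(m^4)$ operations on each. Khachiyan and Todd [3, Theorem 3] obtained the total bound

$$O\left(m^{3.5}\ln\left[\frac{mR}{\ln(1/\gamma)}\right]\ln\left[\frac{n\ln R}{\ln(1/\gamma)}\right]\right) \tag{1.2}$$

by replacing the problem with a sequence of linearly constrained ones, whose Newton steps cost $O(m^3)$. The last factor of (1.2) was later removed in two ways. Nemirovski [4] passed to a saddle-point problem and developed a path-following theory for convex–concave functions. Anstreicher [1] built on the formulation of [3] while avoiding its sequence of subproblems. The primal–dual methods of Zhang and Gao [10] cost $O(m^3)$ per step but have no comparable overall bound. The recent bounds of Sun [7] for a polarity iteration involve constants that depend on the instance.

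We show that no auxiliary problem is needed. If the matrix of the ellipsoid is taken *triangular* rather than symmetric, the exact Newton step for the original convex program costs $O(m^3)$. The standard barrier method then solves Problem I in

$$O\left(m^{3.5}\ln\frac{mR}{1-\gamma}\right) \tag{1.3}$$

operations, which gives (1.2) without its last factor for every $\gamma\in(0,1)$. The bound is that of [1, 4]; the contribution is the proof. It has no outer iteration, saddle point or duality. From interior-point theory it uses only the textbook facts (N1)–(N3) of Section 3, which say nothing about ellipsoids or about the cost of a step.

Most of the ingredients are known. A second-order cone formulation in the Cholesky factor was used by Wang et al. [9] for computations in dimensions two and three. The two-phase path-following scheme comes from [6], and the factorization argument of Lemma 3.1 is the one for hyperbolic polynomials [2]. Reducing a Newton system to about $m$ unknowns is also done in [3, 6], for linear constraints. The step that we believe to be new is Theorem 1: in triangular coordinates such a reduction works for the nonlinear constraints, and each coefficient of the reduced system is obtained from a running sum.

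Section 2 sets up the convex program, and Section 3 gives the estimates needed for its barrier. Section 4 computes the Newton step. Section 5 states the algorithm and proves the bounds (1.3) and (1.2). Section 6 closes with two remarks.

## 2. Inscribed ellipsoids in triangular coordinates

Let $\mathcal X$ be the linear space of $n\times(n+1)$ matrices $X=[\,a\mid L\,]$ with $a\in\mathbb R^n$ and $L$ lower triangular. We number the columns $0,\dots,n$, so the free entries are the $X_{jk}$ with $1\le j\le n$ and $0\le k\le j$.

By the Cholesky factorization, every full-dimensional ellipsoid has the form

$$E(X)=\{a+Lz\mid \|z\|\le1\},\qquad X\in\mathcal X,\quad X_{11},\dots,X_{nn}>0,$$

and its volume is $X_{11}\cdots X_{nn}\operatorname{vol}B_1$. Put

$$s_i=1-c_i^{\mathrm T}a,\qquad v_i=L^{\mathrm T}c_i,\qquad \Delta_i=s_i^2-\|v_i\|^2 .$$

Then $E(X)\subseteq Q$ if and only if $\|v_i\|\le s_i$ for all $i$. On the open convex set

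$$G=\{X\in\mathcal X\mid X_{jj}>0\text{ for all }j,\ \ \|v_i\|<s_i\text{ for all }i\}$$

we define

$$f=-\sum_{j=1}^n\ln X_{jj},\qquad g=-\sum_{i=1}^m\ln\Delta_i,\qquad F_t=tf+g\quad(t\ge1).$$

Write $E^*=E(X^*)$. To solve Problem I it is enough to find $X\in G$ with $f(X)-f(X^*)\le\ln(1/\gamma)$.

For $X\in G$ the points $a$ and $a\pm Le_k$ lie in $B_R$, so every column of $X$ has length at most $R$. Hence the Frobenius norm satisfies

$$\|X\|_{\mathrm F}\le mR\qquad(X\in G). \tag{2.1}$$

To write down the derivatives, let

$$q_i=\frac{2}{\Delta_i}\begin{pmatrix}s_i\\ v_i\end{pmatrix},\qquad M=\sum_{i=1}^m\frac{2}{\Delta_i}c_ic_i^{\mathrm T},\qquad J=\operatorname{diag}(-1,1,\dots,1),$$

where $q_i$ and $J$ are indexed by $0,\dots,n$. For $H\in\mathcal X$, expanding the squares gives

$$\frac{\Delta_i(X+\tau H)}{\Delta_i(X)}=1-\tau\,c_i^{\mathrm T}Hq_i-\tau^2\,\frac{c_i^{\mathrm T}HJH^{\mathrm T}c_i}{\Delta_i(X)} .$$

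Taking logarithms, we obtain

$$DF_t(X)[H]=-t\sum_j\frac{H_{jj}}{X_{jj}}+\sum_i c_i^{\mathrm T}Hq_i, \tag{2.2}$$

$$D^2F_t(X)[H,H]=t\sum_j\frac{H_{jj}^2}{X_{jj}^2}+\operatorname{tr}(JH^{\mathrm T}MH)+\sum_i(c_i^{\mathrm T}Hq_i)^2. \tag{2.3}$$

## 3. Estimates for the barrier

A convex $C^3$ function $F$ on a bounded open convex set $G$ is *self-concordant* if it tends to $+\infty$ at the boundary and

$$|D^3F(X)[H,H,H]|\le2\,(D^2F(X)[H,H])^{3/2}$$

for all $X\in G$ and all $H$. Its Hessian is then positive definite. Let $\|H\|_X=(D^2F(X)[H,H])^{1/2}$, let $\|\cdot\|_X^*$ be the dual norm on linear forms, and let $\lambda(F,X)=\|DF(X)\|_X^*$. The Newton iterate of $X$ is $X^+=X-[D^2F(X)]^{-1}DF(X)$. We use the following facts [5, Section 4.1], in which $\lambda=\lambda(F,X)$.

**(N1)** If $\|H\|_X<1$, then $X+H\in G$.

**(N2)** If $\lambda\le\frac14$, then $X^+\in G$ and $\lambda(F,X^+)\le(\lambda/(1-\lambda))^2\le\frac19$.

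**(N3)** If $\lambda\le\frac14$, then $F(X)-\inf_G F\le-\lambda-\ln(1-\lambda)<1$.

Adding a linear form to $F$ affects neither self-concordance nor the norms. From now on the norms are those of $F_t$. Since $f$ is convex, the dual norm of a fixed form at a fixed point does not increase with $t$.

**Lemma 3.1.** *For $t\ge1$ the function $F_t$ is self-concordant on $G$, and at every $X\in G$,*

$$\|Df(X)\|_X^*\le\sqrt n,\qquad\|Dg(X)\|_X^*\le\sqrt{2m}.$$

**Proof.** The set $G$ is bounded by (2.1), and $F_t\to+\infty$ at its boundary. Fix $X\in G$ and $H\in\mathcal X$. The polynomial $\tau\mapsto\Delta_i(X+\tau H)$ has degree at most two and is positive at $0$. If $s_i$ is constant along the line, this polynomial is concave. Otherwise it is nonpositive at the point where $s_i$ vanishes. In both cases it has no nonreal roots. Therefore, for small $\tau$,

$$F_t(X+\tau H)=F_t(X)-\sum_r w_r\ln(1+\alpha_r\tau)$$

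with real $\alpha_r$, possibly zero. Here $2m$ terms with $w_r=1$ come from $g$, and $n$ terms with $w_r=t$ come from $tf$.

The second derivative at $0$ is $\sum_r w_r\alpha_r^2\ge0$. As $w_r\ge1$, the third has absolute value at most

$$2\sum_r(w_r\alpha_r^2)^{3/2}\le2\Big(\sum_r w_r\alpha_r^2\Big)^{3/2}.$$

Finally, $-Df(X)[H]$ is a sum of $n$ of the $\alpha_r$ and $-Dg(X)[H]$ is a sum of $2m$ of them. The Cauchy–Schwarz inequality gives the two bounds. $\square$

The algorithm will start from $X_0=[\,0\mid\frac12I\,]\in G$. Put $\ell_0=DF_1(X_0)$.

**Lemma 3.2.** *At every $X\in G$ we have $\|\ell_0\|_X^*\le5m^2R$.*

**Proof.** At $X_0$ we have $s_i=1$, $\|v_i\|\le\frac12$ and $\Delta_i\ge\frac34$, so $\|q_i\|\le3$. By (2.2),

$$|\ell_0[H]|\le(2\sqrt n+3m)\|H\|_{\mathrm F}\le5m\|H\|_{\mathrm F}.$$

If $\|H\|_X<1$, then $X\pm H\in G$ by (N1), and so $\|H\|_{\mathrm F}\le mR$ by (2.1). $\square$

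**Lemma 3.3.** *If $t\ge1$, $X\in G$ and $\lambda(F_t,X)\le\frac14$, then $f(X)-f(X^*)\le4m/t$.*

**Proof.** The midpoint $Z=\frac12(X+X^*)$ belongs to $G$. With stars denoting values at $X^*$, we have $s_is_i^*\ge v_i^{\mathrm T}v_i^*$ and $\Delta_i^*\ge0$. Hence

$$4\Delta_i(Z)=\Delta_i(X)+\Delta_i^*+2(s_is_i^*-v_i^{\mathrm T}v_i^*)\ge\Delta_i(X),$$

and $g(Z)\le g(X)+m\ln4$. By (N3) and the convexity of $f$,

$$tf(X)+g(X)\le F_t(Z)+1\le\tfrac t2\big(f(X)+f(X^*)\big)+g(X)+m\ln4+1 .$$

The lemma follows because $2(m\ln4+1)\le4m$ for $m\ge2$. $\square$

## 4. The complexity of a Newton step

**Theorem 1.** *Given $X\in G$, $t\ge1$ and a linear form $\ell$ on $\mathcal X$, the Newton iterate of $X$ for $F_t-\ell$ can be computed in $O(m^3)$ arithmetical operations.*

**Proof.** We first make the Hessian a diagonal matrix plus a matrix of rank at most $m$. Since $Q$ is bounded, the $c_i$ span $\mathbb R^n$, and $M$ is positive definite. Symmetric Gaussian elimination, starting from the last row and column, gives

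$$M=T^{\mathrm T}\operatorname{diag}(d_1,\dots,d_n)\,T,\qquad d_j>0,$$

with $T$ *lower* triangular with unit diagonal. The substitution $K=TH$ maps $\mathcal X$ onto itself and satisfies $K_{jj}=H_{jj}$. With $p_i=T^{-\mathrm T}c_i$, it turns (2.3) into

$$\sum_{j=1}^n\sum_{k=0}^j\omega_{jk}K_{jk}^2+\sum_{i=1}^m(p_i^{\mathrm T}Kq_i)^2,\qquad
\omega_{jk}=\begin{cases}-d_j,&k=0,\\ d_j,&0<k<j,\\ d_j+t/X_{jj}^2,&k=j.\end{cases}$$

Regard $K$ as the vector of its $O(n^2)$ free entries. The Newton system becomes

$$(\Omega+W^{\mathrm T}W)K=-b. \tag{4.1}$$

Here $\Omega=\operatorname{diag}(\omega_{jk})$ is nonsingular, $W$ has $m$ rows and the entries $W_{i,(j,k)}=p_{ij}q_{ik}$, and $b$ is the coefficient vector of the form $K\mapsto(DF_t(X)-\ell)[T^{-1}K]$. Computing $q_i$, $M$, $T$, $p_i$, $\Omega$, $W$ and $b$ takes $O(mn^2)$ operations.

Next we eliminate $K$. In terms of $y=WK\in\mathbb R^m$, the system (4.1) is equivalent to

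$$(I+W\Omega^{-1}W^{\mathrm T})\,y=-W\Omega^{-1}b,\qquad K=-\Omega^{-1}(b+W^{\mathrm T}y). \tag{4.2}$$

The $m\times m$ matrix on the left is nonsingular: its determinant equals $\det(\Omega+W^{\mathrm T}W)/\det\Omega$, and the Hessian is positive definite.

It remains to form this matrix. For a fixed pair $i,l$,

$$(W\Omega^{-1}W^{\mathrm T})_{il}=\sum_{j=1}^np_{ij}p_{lj}\sum_{k=0}^j\frac{q_{ik}q_{lk}}{\omega_{jk}}
=\sum_{j=1}^np_{ij}p_{lj}\left(\frac{\sigma_j}{d_j}+\frac{q_{ij}q_{lj}}{\omega_{jj}}\right), \tag{4.3}$$

where

$$\sigma_1=-q_{i0}q_{l0},\qquad\sigma_{j+1}=\sigma_j+q_{ij}q_{lj}.$$

Thus one entry costs $O(n)$ operations, and the whole matrix costs $O(m^2n)$. Gaussian elimination finds $y$ in $O(m^3)$ operations. A further $O(mn^2)$ give $K$ and the iterate $X+T^{-1}K$. Since $n<m$, the total is $O(m^3)$. $\square$

## 5. Bounding the complexity of Problem I

The algorithm first removes the form $\ell_0$ gradually, and then increases $t$. A *Newton step for $F$* replaces $X$ by its Newton iterate for $F$.

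*Step 0.* Set $X:=X_0$, $u:=1$, $t:=1$ and $\delta:=1/(20\lceil\sqrt m\,\rceil)$.

*Step 1.* While $u>1/(40m^2R)$, set $u:=(1-\delta)u$ and make a Newton step for $F_1-u\ell_0$.

*Step 2.* Make a Newton step for $F_1$.

*Step 3.* While $t<4m/(1-\gamma)$, set $t:=(1+\delta)t$ and make a Newton step for $F_t$.

*Step 4.* Output $E(X)$.

**Theorem 2.** *For every polytope (1.1) and every $\gamma\in(0,1)$, the algorithm outputs a $\gamma$-maximal ellipsoid after $O(m^{3.5}\ln[mR/(1-\gamma)])$ arithmetical operations.*

**Proof.** We show by induction that each Newton step ends with $X\in G$ and $\lambda\le\frac19$ for the function just used. At the start, $\lambda(F_1-\ell_0,X_0)=0$. By (N2), it suffices to check that each change of function leaves $\lambda\le\frac14$.

In Step 1,

$$D\big(F_1-(1-\delta)u\ell_0\big)=(1-\delta)\,D(F_1-u\ell_0)+\delta\,DF_1 .$$

By Lemma 3.1, the new $\lambda$ is at most $\frac19+\delta(\sqrt n+\sqrt{2m})\le\frac19+\frac{1+\sqrt2}{20}<\frac14$.

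In Step 2, Lemma 3.2 bounds the new $\lambda$ by $\frac19+5m^2Ru\le\frac19+\frac18<\frac14$.

In Step 3,

$$DF_{(1+\delta)t}=(1+\delta)\,DF_t-\delta\,Dg,$$

and the dual norm does not increase with $t$. By Lemma 3.1, the new $\lambda$ is at most $\frac{1+\delta}9+\delta\sqrt{2m}<\frac14$.

At termination, therefore, $E(X)\subseteq Q$, and Lemma 3.3 gives

$$f(X)-f(X^*)\le4m/t\le1-\gamma\le\ln(1/\gamma).$$

Step 1 makes $O(\sqrt m\ln(mR))$ Newton steps and Step 3 makes $O(\sqrt m\ln[m/(1-\gamma)])$. Each costs $O(m^3)$ operations by Theorem 1. $\square$

We finish by restating the bound in terms of $\ln(1/\gamma)$.

**Corollary.** *For every polytope (1.1) and every $\gamma\in(0,1)$, Problem I can be solved in $O(m^{3.5}\ln[mR/\ln(1/\gamma)])$ arithmetical operations. In particular, the bound (1.2) holds.*

**Proof.** Let $\varepsilon=\ln(1/\gamma)$ and $Y=mR/\varepsilon$. If $\varepsilon\le1$, then $1-\gamma\ge\varepsilon/2$, so $mR/(1-\gamma)\le2Y$ and Theorem 2 applies.

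The rest of the proof concerns only the coarse accuracies $\varepsilon>1$. If $\gamma R^n\le1$, output $B_1$, which is $\gamma$-maximal. Otherwise $\varepsilon<n\ln R\le n\sqrt R$, so $Y\ge(m/n)\sqrt R$. For $z\in\{\pm1\}^n$ the point $Rz/\sqrt n$ is not interior to $Q$, whence $\sum_i(c_i^{\mathrm T}z)^4\ge n^2/R^4$. The average of $(c_i^{\mathrm T}z)^4$ over all such $z$ is at most $3\|c_i\|^4\le3$. Thus $n^2\le3mR^4$, and

$$\frac{mR}{1-\gamma}\le2mR\le6(m/n)^2R^5\le6Y^{10}.$$

Theorem 2 again gives the claim. $\square$

## 6. Concluding remarks

(1) Triangularity is used twice in Section 4. It makes $\ln\det L$ a sum over the diagonal, and it makes the space of unknowns invariant under $H\mapsto TH$. Symmetric matrices have neither property. Triangularity also couples the indices $j$ and $k$ through the condition $k\le j$, but the running sum in (4.3) handles this at no extra cost.

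(2) The algorithm uses only rational operations and comparisons. As in [3], the count assumes exact arithmetic, and we make no claim about bit complexity or numerical stability. The question raised in [3], whether the average cost of a Newton step can be lowered to $O(m^{2.5})$, can also be asked of the system (4.2).
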